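# EM Estimate with Batched Binary-Valued Observations: Sharp Exponential Rates up to the Existence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how fast the Expectation Maximization (EM) iteration reaches the Maximum Likelihood (ML) estimate of a linear system observed through a binary sensor. Bi and Zhao proved exponential convergence with an unquantified rate. Here the inputs are independent and Gaussian, and the ratio of dimension to data length may take any positive value below the threshold for existence of the ML estimate. Let $\Delta$ measure the relative distance to that threshold, and let $R$ be the signal strength. The first result is that the best contraction factor valid for all initial values is $1-\Theta(\Delta^2/(1+R)^3)$. The second is that the local factor is $1-\Theta(\Delta^{3/2}/(1+R)^3)$, and that the zero initial value attains this order from the first step. The crossover between the two rates is also found, with matching bounds at every distance from the ML estimate. All constants depend only on the sensor threshold. The results include a range in which the log-likelihood is not strongly concave.

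**Keywords:** Binary-valued observation, EM algorithm, probit regression, quadratic growth, exponential rate, phase transition.

## 1. INTRODUCTION

A binary sensor reports only whether the output of a system exceeds a threshold. With Gaussian noise, identification from such data is a probit regression problem. Its ML estimate can be computed by the EM algorithm of Dempster et al. (1977), see, e.g., Godoy et al. (2011).

Bi and Zhao (2014, Theorem 6) proved that the error after $t$ iterations is $O((1-\epsilon)^{t/2})$ whenever the ML estimate exists and is unique. Their $\epsilon$ comes from a compactness argument on the level set of the initial value. It therefore depends on the data and on the initial value, and its size is not determined.

Quantitative results have since been obtained for $N$ independent Gaussian inputs of dimension $n$. The ML estimate exists with high probability when $n/N$ stays below a threshold, and fails to exist above it, see Candès and Sur (2020), Montanari et al. (2019) and Koriyama and Bellec (2025). For zero signal, Sur et al. (2019) bounded the norm of the estimate, and the curvature on bounded sets, below this threshold.

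The closest work is Chak et al. (2026). They showed, in a model with a fitted intercept, that the probit log-likelihood has a bounded global condition number when $n/N$ is small enough. This gives a dimension-free rate in that range. For the logistic model with signal strength $R\ge1$, Chardon et al. (2024) obtained sharp local Hessian bounds when $N$ is a large multiple of $Rn$. Chen and Mazumdar (2026) showed that gradient descent approaches a neighborhood of the true logistic parameter with factor $1-c/R^3$ when $N$ is at least of order $R^6n\log N$. These results leave two questions open. Does a dimension-free rate hold for all initial values up to the threshold? If so, what is its true order?

This paper answers both. With $\Lambda=1+R$ and $D_*=\Lambda/\sqrt\Delta$, the worst-case number of iterations needed to halve an error of size at most $D$ is proved to be of order $1/\epsilon(D)$, where

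$$
\epsilon(D)=\frac{\Delta^2}{\Lambda^3}+\frac{1}{D_*^2(D_*+D)}. \tag{1}
$$

Several tools are borrowed. The Hilbert-space limit problem follows Montanari et al. (2019) and Koriyama and Bellec (2025). Conditioning on a critical point is the Kac–Rice method, see, e.g., Maillard et al. (2020) and Asgari et al. (2025). Celentano (2024) applied a Gaussian comparison inequality after a different conditioning. The main new steps are the two-sided estimates in Lemmas 2–5 and their transfer to the data at all scales.

Section 2 states the problem. Section 3 finds the size of the ML estimate and the growth of the criterion around it. Section 4 deduces the convergence rates, Section 5 works out some cases, and Section 6 concludes. Three probabilistic lemmas are proved in the Appendix.

## 2. PROBLEM FORMULATION

This section fixes the system, the criterion and the algorithm.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $x_\pm=\max(\pm x,0)$. Scalar functions act on vectors entrywise, and $\langle x\rangle=N^{-1}\sum_kx_k$. The positive constants $c,c_i,K_i$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the sensor threshold $C$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

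### 2.1 Binary-valued system

The system is

$$
y_k=\phi_k^T\theta^\circ+e_k,\qquad s_k=I_{[y_k\le C]},\qquad 1\le k\le N,
$$

where $\theta^\circ\in\mathbb R^n$ is unknown, $C$ is known, and the $e_k$ are independent standard normal variables. Only $\phi_k$ and $s_k$ are observed.

**Assumption 1.** The inputs are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma>0$, and are independent of the noise. As $N\to\infty$, $n/N\to\alpha$, while $C$ and $R=(\theta^{\circ T}\Sigma\theta^\circ)^{1/2}$ stay fixed.

Let $Z_0,e,Z,Z'$ be independent standard normal variables, and put

$$
\chi=\operatorname{sign}(RZ_0+e-C),\quad W=\chi Z_0,\quad B=-\chi C,\quad \alpha_c=\min_{\beta\in\mathbb R}\mathbb E(\beta W+Z)_-^2 .
$$

**Assumption 2.** $0<\alpha<\alpha_c$.

The quantities in (1) are

$$
\Lambda=1+R,\qquad \Delta=1-\sqrt{\alpha/\alpha_c},\qquad D_*=\Lambda/\sqrt\Delta .
$$

### 2.2 Maximum likelihood criterion

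Let $F$ and $f$ be the standard normal distribution function and density. Put $\psi=-\log F$, $h=-\psi'=f/F$ and $p=\psi''$. Let $\chi_k=1-2s_k$ and $b_k=-\chi_kC$, and let $X$ have rows $\chi_k\phi_k^T$. The ML estimate $\hat\theta$ minimizes

$$
L(\theta)=\langle\psi(b+X\theta)\rangle .
$$

Following Bi and Zhao (2014), the data are called *effective* if no $\gamma\ne0$ satisfies $X\gamma\ge0$. Their Theorem 5 states that, when $A=X^TX>0$, a unique minimizer exists exactly for effective data.

**Remark 1.** If $\alpha>\alpha_c$, then w.h.p. some $\gamma$ satisfies $X\gamma>0$, see Montanari et al. (2019) and Koriyama and Bellec (2025). Thus the threshold in Assumption 2 cannot be raised. This fact is not used in the proofs of the theorems.

It is known that $p$ is decreasing and $0<p<1$ (Sampford, 1953). As $x\to-\infty$ we have $h\sim|x|$, $p\to1$ and $\psi\sim x^2/2$. As $x\to+\infty$ we have $h\sim f$, $p\sim xf$ and $\psi\sim f/x$. Hence

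$$
(2-x)_+\lesssim h(x\pm C),\qquad (2-x)_+^2\lesssim\psi(x\pm C),\qquad h^2\le h^2/p\lesssim\psi . \tag{2}
$$

The Taylor remainder of $\psi$ satisfies

$$
d(u,z):=\psi(u+z)-\psi(u)+h(u)z=z^2\!\int_0^1(1-x)p(u+xz)\,dx\ \ge\ \tfrac12p(u)z_-^2 . \tag{3}
$$

If $\Gamma\ge0$ has a 1-Lipschitz derivative, then $\Gamma'^2\le2\Gamma$, so $\sqrt{2\Gamma}$ is 1-Lipschitz. This applies to $\psi$ and to $d(u,\cdot)$.

### 2.3 Iterative estimate algorithm

The EM iteration, equation (4) of Bi and Zhao (2014), is

$$
\hat\theta_{t+1}=\hat\theta_t+A^{-1}X^Th(b+X\hat\theta_t). \tag{4}
$$

Errors are measured by $\|\theta\|_A=(\theta^TA\theta/N)^{1/2}$.

The iteration and this norm are invariant under linear changes of coordinates. So we may take $\Sigma=I$ and $\theta^\circ=(R,0,\dots,0)^T$. Then $X=[w,G]$, where the $(b_k,w_k)$ are independent copies of $(B,W)$ and $G$ is an independent standard Gaussian matrix.

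The extreme singular values of $X/\sqrt N$ tend to $1\pm\sqrt\alpha$, see, e.g., Davidson and Szarek (2001). Since $\alpha_c\le1/2$, w.h.p.

$$
\tfrac14\|\theta\|\le\|\theta\|_A\le2\|\theta\|\quad\text{for all }\theta. \tag{5}
$$

## 3. SIZE OF THE ML ESTIMATE AND GROWTH OF THE CRITERION

Assumptions 1 and 2 hold throughout this section. We first analyze a limit problem and then transfer the estimates to the data.

### 3.1 The limit problem

**Lemma 1.** The minimum defining $\alpha_c$ is attained at some $\beta_c$. With $Q=(\beta_cW+Z)_-$, we have $\alpha_c\asymp1/\Lambda$, $1+|\beta_c|\asymp\Lambda$ and $\mathbb EQ\gtrsim1/\Lambda$. Moreover $\mathbb E\psi(B+RW)\lesssim1/\Lambda$, and for all $\beta\in\mathbb R$, $\rho\ge0$,

$$
\|(\beta W+\rho Z)_-\|_2-\sqrt\alpha\,\rho\gtrsim\Delta\Lambda^{-3/2}(\beta^2+\rho^2)^{1/2}. \tag{6}
$$

**Proof.** On $\{\chi=j\}$, $j=\pm1$, the variable $W$ has the sub-probability density $f(w)F(Rw-jC)$. This is at most $f(w)$, and it is $\gtrsim1$ for $|w|\le1/\Lambda$. Hence $\mathbb EW_\pm^2\gtrsim\Lambda^{-3}$. By Jensen's inequality and $|W|=|Z_0|$,

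$$
\|(\beta W+\rho Z)_-\|_2\gtrsim|\beta|\Lambda^{-3/2},\qquad \mathbb P(|\beta W|\le x)\gtrsim\frac{x}{x+|\beta|}\quad(x>0). \tag{7}
$$

In particular $\beta_c$ exists.

Both $\mathbb E(RW+Z)_-^2$ and $\mathbb E\psi(B+RW)$ are $\lesssim1/\Lambda$. This is clear for $R\le1$. For $R>1$, substitute $x=Rw$ and use the integrability of $F(x+|C|)\mathbb E(x+Z)_-^2$ and of $F\psi$. Thus $\alpha_c\lesssim1/\Lambda$, and (7) gives $|\beta_c|\lesssim\Lambda$.

Conversely, both $\alpha_c=\mathbb EQ^2$ and $\mathbb EQ$ are at least
$$\mathbb P(|\beta_cW|\le1,\ Z\le-2)\gtrsim(1+|\beta_c|)^{-1}.$$
This proves the first three claims.

Finally, $\|(\beta W+\rho Z)_-\|_2\ge\sqrt{\alpha_c}\rho$ by homogeneity. So the left side of (6) is at least $\Delta\|(\beta W+\rho Z)_-\|_2$, and the two lower bounds on this norm give (6). □

Define

$$
J(\beta',\rho')=\min\{\mathbb E\psi(B+\beta'W+\rho'Z+\eta):\ \|\eta\|_2\le\sqrt\alpha\,\rho'\},\qquad\rho'\ge0 .
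$$

By conditional Jensen's inequality, the value does not change if $\eta$ is allowed to depend on additional randomness. The function $\sqrt J$ is Lipschitz.

The objective is convex and continuous in $(\beta',\rho',\eta)$. By (2) and (6), its sublevel sets in the closed convex feasible set are bounded. So a joint minimizer $(\beta,\rho,\eta_*)$ exists, and we fix one. Put $U=B+\beta W+\rho Z+\eta_*$.

We have $\rho>0$. Otherwise the feasible direction $(0,1,\sqrt\alpha)$ would have derivative $-\sqrt\alpha\,\mathbb Eh(U)<0$. Optimality in $\eta$ then gives $\eta_*=\rho\zeta$, where
$$\zeta=\sigma h(U),\qquad\sigma=\sqrt\alpha/\|h(U)\|_2 .$$
Set

$$
\begin{gathered}
Y=Z+\zeta,\qquad S=\beta W+\rho Z,\qquad T=U-B=\beta W+\rho Y,\\
\tau=\sigma\rho,\qquad\kappa=1+\rho,\qquad m=(\beta^2+\rho^2)^{1/2}.
\end{gathered}
$$

Varying $\beta$, and rescaling $(\rho,\eta_*)$, gives

$$
\mathbb E\zeta W=\mathbb E\zeta Y=\mathbb E\zeta T=0,\qquad\|\zeta\|_2^2=\alpha. \tag{8}
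$$

For each value of $\chi$, the relation $S=T-\tau h(B+T)$ is an increasing bijection with $dS/dT=1+\tau p(U)$. On $\{\chi=j\}$ the density of $S$ is at most the $\mathcal N(0,m^2)$ density, and so at most $1/m$.

**Lemma 2.** The following estimates hold.

(i) $\mathbb E\psi(U)\lesssim1/\Lambda$, $\|h(U)\|_2^2\asymp1/\Lambda$ and $\sigma\asymp1-\Delta$.

(ii) $1+m\asymp\Lambda\kappa$.

(iii) $\kappa\lesssim\Delta^{-1/2}$ and $1+\tau\asymp\kappa$.

**Proof.** (i) Comparison with the point $(R,0,0)$ gives $\mathbb E\psi(U)\lesssim1/\Lambda$. By (2), the same bound holds for $\|h(U)\|_2^2$ and $\|(2-T)_+\|_2^2$.

Optimality of $\beta_c$ gives $\mathbb EQW=0$, and hence $\mathbb EQZ=-\alpha_c$. Therefore $\mathbb EQT\le\rho(-\alpha_c+\sqrt{\alpha_c\alpha})\le0$, and
$$
1/\Lambda\lesssim\mathbb EQ\le\mathbb EQ(1-T)\lesssim\sqrt{\alpha_c}\,\|h(U)\|_2 .
$$
This gives the lower bound on $\|h(U)\|_2$. The estimate of $\sigma$ follows from $\sqrt\alpha=(1-\Delta)\sqrt{\alpha_c}$.

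(ii) We have
$$\|(2-S)_+\|_2\le\|(2-T)_+\|_2+\sqrt\alpha\rho\lesssim\kappa\Lambda^{-1/2}.$$
By (7), $|\beta|\lesssim\Lambda\kappa$. On $\{|\beta W|\le\kappa,\ Z\le-2\}$ we have $2-S\ge\kappa$. So (7) also gives $\kappa/(\kappa+|\beta|)\lesssim1/\Lambda$. Hence $1+m\asymp\kappa+|\beta|\asymp\Lambda\kappa$.

(iii) By (8), $\|S\|_2^2=\|T\|_2^2+\alpha\rho^2$. Thus
$$
\alpha_c\Delta\rho^2\le\|S_-\|_2^2-\alpha\rho^2=\|T_-\|_2^2+\mathbb E(T_+^2-S_+^2).
$$
The event $S<x<T$ is the event $x-\tau h(B+x)<S<x$. The density bound for $S$ therefore yields
$$
\mathbb E(T_+^2-S_+^2)=\int_0^\infty2x\,\mathbb P(S<x<T)\,dx\lesssim\tau/m .
$$
If $\rho\ge1$, then $\tau/m\lesssim1/\Lambda$ by (i) and (ii), and so $\Delta\rho^2\lesssim1$. This proves $\kappa\lesssim\Delta^{-1/2}$.

Finally, $\kappa\lesssim1$ when $\Delta\ge1/2$, and $\sigma\asymp1$ when $\Delta<1/2$. In both cases $1+\tau\asymp\kappa$. □

For $z\in L^2$ let $\mathcal D(z)=(2\mathbb E\,d(U,z))^{1/2}$. This functional is 1-Lipschitz on $L^2$. Also put
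$$
q(a_1,a_2,r)=(a_1^2/\Lambda^2+a_2^2+r^2)^{1/2}.
$$

**Lemma 3.** For all real $a_1,a_2,r$,
$$\mathcal D(a_1W+a_2Y+rZ')^2\gtrsim\frac{q(a_1,a_2,r)^2}{\Lambda\kappa^2}.$$

**Proof.** Let $V=T+Y=\beta W+\kappa Y$. Consider the event that $\chi=1$ and $(\Lambda W,V,Z')\in[-1,1]^3$. By Lemma 2, the variables
$$Y=(V-\beta W)/\kappa,\qquad U=B+V-Y,\qquad Z=Y-\sigma h(U)$$
are bounded on this event by a constant. For fixed $W$ we also have $dZ/dV=(1+\tau p(U))/\kappa\gtrsim1$ there. So $(\Lambda W,V,Z')$ has density $\gtrsim1/\Lambda$ on the cube, and $p(U)\gtrsim1$ on it.

In these coordinates, $a_1W+a_2Y+rZ'$ is the linear form with coefficients $(a_1-a_2\beta/\kappa)/\Lambda$, $a_2/\kappa$ and $r$. By (3) and the symmetry of the cube,
$$
\mathcal D(a_1W+a_2Y+rZ')^2\gtrsim\frac1\Lambda\left[\frac{(a_1-a_2\beta/\kappa)^2}{\Lambda^2}+\frac{a_2^2}{\kappa^2}+r^2\right].
$$
The claim follows from $|\beta|\lesssim\Lambda\kappa$. □

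**Lemma 4.** Let $U'=B+\beta'W+\rho'Z+\eta$, where $\rho'>0$ and $\eta\in L^2$ is arbitrary. Then

$$
2\mathbb E[\psi(U')-\psi(U)]\ge c\,\frac{q(\beta'-\beta,\rho'-\rho,0)^2}{\Lambda\kappa^2(1+\rho')}+\frac{\alpha\rho'^2-\|\eta\|_2^2}{\sigma\rho'}. \tag{9}
$$

Consequently $(\beta,\rho)$ is the only minimizer of $J$, and

$$
\kappa\asymp\Delta^{-1/2},\qquad1+m\asymp\Lambda\kappa\asymp D_* . \tag{10}
$$

**Proof.** Write $U'-U=z_0+\eta_0$, where $z_0=(\beta'-\beta)W+(\rho'-\rho)Y$ and $\eta_0=\eta-\rho'\zeta$. By (8), $\mathbb Eh(U)(U'-U)=\mathbb E\zeta\eta_0/\sigma$. Expanding $\|\eta\|_2^2$ then gives the identity

$$
2\mathbb E[\psi(U')-\psi(U)]=\mathcal D(z_0+\eta_0)^2+\frac{\|\eta_0\|_2^2}{\sigma\rho'}+\frac{\alpha\rho'^2-\|\eta\|_2^2}{\sigma\rho'}. \tag{11}
$$

Since $\mathcal D(z_0)\le\mathcal D(z_0+\eta_0)+\|\eta_0\|_2$, the Cauchy–Schwarz inequality shows that the first two terms sum to at least $\mathcal D(z_0)^2/(1+\sigma\rho')$. Lemma 3 gives (9). Uniqueness follows, using continuity of $J$ at $\rho'=0$.

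Now choose $\beta'=\beta+\kappa\beta_c$, $\rho'=\rho+\kappa$ and $\eta=\rho\zeta+\kappa(1-\Delta)Q$. Then $\|\eta\|_2\le\sqrt\alpha\rho'$ and $U'\ge U-\kappa\Delta Q$. Since $\psi$ is decreasing and $\kappa\Delta\lesssim1$,
$$
\frac1{\Lambda\kappa}\lesssim\mathbb E[\psi(U')-\psi(U)]\le\kappa\Delta\sqrt{\alpha_c}\,\|h(U)\|_2+\tfrac12\kappa^2\Delta^2\alpha_c\lesssim\frac{\kappa\Delta}\Lambda .
$$
So $\kappa^2\Delta\gtrsim1$. Together with Lemma 2, this proves (10). □

Inequality (9) gives no information about displacements that leave $(\beta,\rho)$ unchanged. The next definition describes, in the limit, all displacements from the ML estimate.

**Definition 1.** A variable $z=a_1W+a_2Y+rZ'+\eta$ is *admissible* if $r\ge0$, $\mathbb E\eta\zeta=0$ and $\|\eta\|_2\le\sqrt\alpha\,r$.

**Lemma 5.** (i) If $z$ is admissible and $q=q(a_1,a_2,r)\le\kappa/2$, then $\mathcal D(z)^2\gtrsim q^2/(\Lambda\kappa^3)$.

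(ii) If $m\ge1$, some admissible $z$ with $(a_1,a_2)=(\beta,\rho)$ satisfies $\mathbb E\,p(U)z^2\lesssim1/(\Lambda\kappa)$.

**Proof.** (i) Let $\rho'=((\rho+a_2)^2+r^2)^{1/2}\le2\kappa$, and suppose $\rho'>0$. Then
$$
U+z=B+(\beta+a_1)W+\rho'Z''+[(\rho+a_2)\zeta+\eta],
$$
where $Z''=((\rho+a_2)Z+rZ')/\rho'$ is standard normal and independent of $(\chi,W)$. Inequality (9) involves only laws, so it applies with $Z''$ in place of $Z$. The term in brackets has squared norm $\alpha(\rho+a_2)^2+\|\eta\|_2^2$, and $\mathbb Eh(U)z=0$. Hence, for some $K_1\ge1$,

$$
\mathcal D(z)^2\ge c\,\frac{a_1^2/\Lambda^2+(\rho'-\rho)^2}{\Lambda\kappa^3}+\frac{\alpha r^2-\|\eta\|_2^2}{K_1\kappa}. \tag{12}
$$

Apply (12) to the admissible variable $z-\delta\eta$, where $\delta=1/(4K_1\kappa)$. It gives
$$\mathcal D(z-\delta\eta)^2\ge\frac{\delta\alpha r^2}{K_1\kappa}=4\delta^2\alpha r^2 .$$
By the Lipschitz property of $\mathcal D$,

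$$
\mathcal D(z)\ge\delta\sqrt\alpha\,r\gtrsim\sqrt\alpha\,r/\kappa. \tag{13}
$$

This is also true when $\rho'=0$, since then $r=0$.

By Lemma 2(iii), there is a constant $\rho_0\ge1$ such that $\rho>\rho_0$ forces $\Delta<1/2$. If $\rho\le\rho_0$, then (13) gives $\mathcal D(z-\eta)\le\mathcal D(z)+\sqrt\alpha r\lesssim\mathcal D(z)$, and Lemma 3 proves the claim.

If $\rho>\rho_0$, then $\alpha\gtrsim1/\Lambda$ and $\rho+a_2>0$. Hence $\rho'>0$ and $|a_2|\le|\rho'-\rho|+r$. The claim follows from (12) and (13).

(ii) Write $p=p(U)$, $h=h(U)$ and $\nu=\tau p/(1+\tau p)$. Since $\partial\zeta/\partial Z=-\nu$, Gaussian integration by parts and (8) give $\mathbb E\nu=-\mathbb EZ\zeta=\alpha$. Put
$$M=\mathbb E\,p(1-\nu)T^2=\mathbb E\nu T^2/\tau .$$
On $\{T<0\}$ use $p(1-\nu)\le1/(1+\tau)$. On $\{T\ge0\}$ use that the density of $T$ on $\{\chi=j\}$ is at most $(1+\tau p)/m$. This gives
$$
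M\le\frac{\|T_-\|_2^2}{1+\tau}+\frac1m\sum_{j=\pm1}\int_0^\infty x^2p(x-jC)\,dx\lesssim\frac1{\Lambda\kappa}.
$$

Let $\tilde T$ be the orthogonal projection of $\nu T$ onto the complement of $h$ in $L^2$. Then $\|\tilde T\|_2^2\le\tau M$. From $\mathbb EhT=0$, (2) and Lemma 2(i),
$$
\|\nu T-\tilde T\|_2^2=\frac{(\mathbb E(1-\nu)Th)^2}{\|h\|_2^2}\le M\,\frac{\mathbb E(h^2/p)}{\|h\|_2^2}\lesssim M .
$$
Therefore $\mathbb E\,p(T-\tilde T)^2\lesssim M$.

Choose $r^2=\|\tilde T\|_2^2/\mathbb E\nu(1-\nu)$ and $\eta=-\tilde T-r\nu Z'$. Then $\mathbb E\eta\zeta=0$ and $\|\eta\|_2^2=r^2\mathbb E\nu=\alpha r^2$. So $z=T-\tilde T+r(1-\nu)Z'$ is admissible, and
$$
\mathbb E\,pz^2=\mathbb E\,p(T-\tilde T)^2+\|\tilde T\|_2^2/\tau\lesssim M.\qquad\square
$$

### 3.2 Transfer to the data

The next lemma is a form of Gordon's comparison theorem. Uniform integrability refers to empirical laws.

**Lemma 6.** Let $\omega_1,\dots,\omega_N$ be deterministic points of a fixed Euclidean space, depending on $N$, whose empirical law converges weakly to that of a vector $\Omega$ independent of $Z'$. Suppose that:

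- $\Gamma(\omega,z)\ge0$ is continuous and convex in $z$, $\sqrt\Gamma$ is uniformly Lipschitz in $z$, and $\mathbb E\Gamma(\Omega,0)<\infty$;
- $\pi(\omega)$ is either identically zero, or continuous and positive with $\pi(\omega_k)^2$ uniformly integrable.

Let $P$ project onto the orthogonal complement of $(\pi(\omega_k))_k$. Let $G'$ be an $N\times n'$ standard Gaussian matrix with $n'/N\to\alpha$. Define
$$
\mathcal V(r)=\inf\{\mathbb E\Gamma(\Omega,rZ'+\eta):\ \|\eta\|_2\le\sqrt\alpha r,\ \mathbb E\eta\pi(\Omega)=0\}.
$$
For fixed $r\ge0$ and $\delta>0$, outside an event of probability exponentially small in $N$,
$$
\min_{\|v\|=r}\langle\Gamma(\omega,PG'v)\rangle\ge\mathcal V(r)-\delta .
$$
If $\Gamma(\omega_k,0)$ is uniformly integrable, then in the same sense
$$
\min_{\|v\|\le r}\langle\Gamma(\omega,PG'v)\rangle\le\mathcal V(r)+\delta .
$$

**Proof.** See Appendix A.1.

Write $\hat\theta=(\hat\beta,\hat v)$ with $\hat\beta\in\mathbb R$. Put $\hat\rho=\|\hat v\|$, $u=b+X\hat\theta$ and $\hat y=G\hat v/\hat\rho$.

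**Lemma 7.** W.h.p. the data are effective and

$$
L(\theta)\gtrsim\Delta^2\Lambda^{-3}\|\theta\|^2\quad\text{for all }\theta. \tag{14}
$$

In probability, $(\hat\beta,\hat\rho)\to(\beta,\rho)$, $L(\hat\theta)\to\mathbb E\psi(U)$, and the empirical law of $(b_k,w_k,u_k,\hat y_k)$ converges weakly to the law of $(B,W,U,Y)$.

**Proof.** See Appendix A.2.

For $v\ne0$, choose measurably a matrix $O(v)$ whose columns form an orthonormal basis of $v^\perp$. Put $\hat G=GO(\hat v)$. This matrix depends on the ML estimate, but the dependence costs little.

**Lemma 8.** Work on the event that the data are effective and $\hat v\ne0$. Let $\mathcal F$ be generated by $(b,w,\hat\theta,\hat y)$, and let $P$ project onto $h(u)^\perp$. Let $G'$ be an independent standard Gaussian $N\times(n-2)$ matrix. For every Borel set $\mathcal B$ of matrices, which may depend measurably on $\mathcal F$,
$$
\mathbb P(\hat G\in\mathcal B\mid\mathcal F)\le n\,\mathbb P(PG'\in\mathcal B\mid\mathcal F)^{1/2}.
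$$

**Proof.** See Appendix A.3.

**Definition 2.** For effective data and $0<D\le\infty$, the *growth constant* is
$$
\mu(D)=\inf_{0<\|\theta-\hat\theta\|_A\le D}\frac{2[L(\theta)-L(\hat\theta)]}{\|\theta-\hat\theta\|_A^2}.
$$

**Theorem 9.** Under Assumptions 1 and 2, w.h.p. $1+\|\hat\theta\|_A\asymp D_*$, and $\mu(D)\asymp\epsilon(D)$ for all $D\in(0,\infty]$ simultaneously.

**Proof.** The first claim follows from (5), (10) and Lemma 7.

By Lemma 7, $\psi(u_k)$ converges in law and in mean. It is therefore uniformly integrable along any subsequence on which these convergences hold almost surely. By (2), so is $h(u_k)^2$. Apply Lemma 6 conditionally along such subsequences, and then Lemma 8. The factor $n$ is absorbed by the exponential bound. So the conclusions of Lemma 6 hold w.h.p. with $\hat G$ in place of $PG'$, with $\omega=(b,w,u,\hat y)$ and $\pi=h(u)$.

Every displacement has the form $\theta-\hat\theta=(a_1,\ a_2\hat v/\hat\rho+O(\hat v)v)$. Since $X^Th(u)=0$,
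$$
L(\theta)-L(\hat\theta)=\langle d(u,\ a_1w+a_2\hat y+\hat Gv)\rangle .
$$
Write $q=q(a_1,a_2,\|v\|)$.

*Step 1: lower bound for $q\le\kappa/2$.* Arbitrarily small displacements must be covered, so we separate direction from scale. For $\mathcal I=[\lambda_1,\lambda_2]\subset[0,\kappa/2]$ define
$$
d_{\mathcal I}(u,z)=z^2\int_0^1(1-x)\,p\big(u+x(\lambda_2z_+-\lambda_1z_-)\big)\,dx .
$$
This function is convex in $z$ and has a 1-Lipschitz derivative. Because $p$ decreases, $d(u,\lambda z)\ge\lambda^2d_{\mathcal I}(u,z)$ for $\lambda\in\mathcal I$.

Fix $(a_1,a_2,r)$ with $r\ge0$ and $q(a_1,a_2,r)=1$, and fix $\lambda\in[0,\kappa/2]$. For every admissible $z$ with these coefficients, Lemma 5(i) applied to $\lambda z$ gives
$$\mathbb E\,d_{[\lambda,\lambda]}(U,z)\ge c_1/(\Lambda\kappa^3).$$
The case $\lambda=0$ follows by dominated convergence.

As $\mathcal I$ shrinks to $\{\lambda\}$, the functionals $\eta\mapsto\mathbb E\,d_{\mathcal I}(U,z)$ increase to the one just bounded. They are weakly lower semicontinuous on a weakly compact set, so their minima converge. Choose a relative neighborhood $\mathcal I$ of $\lambda$ for which the minimum is at least $c_1/(2\Lambda\kappa^3)$.

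Lemma 6 now shows that w.h.p.
$$
\langle d_{\mathcal I}(u,\ a_1w+a_2\hat y+\hat Gv)\rangle\ge c_1/(3\Lambda\kappa^3)\quad\text{for all }\|v\|=r .
$$
By (5) and the Lipschitz property, this persists with $c_1/4$ in place of $c_1/3$ on a deterministic neighborhood of $(a_1,a_2,r)$. Finitely many such neighborhoods cover the compact set of all $(a_1,a_2,r,\lambda)$. Hence w.h.p.
$$L(\theta)-L(\hat\theta)\gtrsim q^2/(\Lambda\kappa^3)\quad\text{whenever }q\le\kappa/2 .$$

*Step 2: lower bound everywhere.* Let $D=\|\theta-\hat\theta\|_A$, so that $q\ge D/(2\Lambda)$. Convexity along rays from $\hat\theta$ and (10) give
$$
L(\theta)-L(\hat\theta)\gtrsim\frac{\min(q^2,\kappa q)}{\Lambda\kappa^3}\gtrsim\frac{D^2}{D_*^2(D_*+D)} .
$$

W.h.p. $\|\hat\theta\|\lesssim\Lambda/\Delta$ and $L(\hat\theta)\lesssim1/\Lambda$. So for $D\ge K_2\Lambda/\Delta$, with $K_2$ large enough, (14) gives $L(\theta)-L(\hat\theta)\gtrsim\Delta^2\Lambda^{-3}D^2$. For smaller $D$, the second term of (1) is already $\gtrsim\Delta^2/\Lambda^3$. Since $\epsilon$ is decreasing, $\mu(D)\gtrsim\epsilon(D)$ for all $D$.

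*Step 3: upper bound near $\hat\theta$.* We show that $\mu(D)\lesssim D_*^{-3}$ for all $D$. If $m<1$, then $D_*\lesssim1$, and $\mu\le1$ suffices.

Let $m\ge1$ and take $\Gamma=p(u)(u-b+z)^2$. Then $\Gamma(\omega,0)\lesssim1+\psi(u)$ is uniformly integrable. By Lemmas 5(ii) and 6, w.h.p. there is a direction $\gamma=\hat\theta+(0,O(\hat v)v)$ with
$$\langle p(u)(X\gamma)^2\rangle\lesssim1/(\Lambda\kappa).$$
Also $\|\gamma\|\ge\|\hat\theta\|\gtrsim D_*$. Taylor expansion of $L$ at $\hat\theta$ along $\gamma$ gives the claim.

*Step 4: upper bound far from $\hat\theta$.* Let $g_1$ be the first column of $G$. Apply Lemma 6 to the other columns, with $\pi=0$ and $\Gamma=(\beta_cw+\sqrt\Delta\,g_1+z)_-^2$. With $\bar r=(\Delta+r^2)^{1/2}$,
$$
\sqrt{\mathcal V(r)}=\|(\beta_cW+\bar rZ)_-\|_2-\sqrt\alpha\,r\ge\sqrt{\alpha_c}(\bar r-r)\ge\frac{\Delta\sqrt{\alpha_c}}{2\bar r}.
$$
At $r=\sqrt{1-\Delta}$, the left side equals $\sqrt{\alpha_c}(1-(1-\Delta)^{3/2})\le\frac32\Delta\sqrt{\alpha_c}$. So w.h.p. there is $\gamma=(\beta_c,\sqrt\Delta,v)$, with $\|v\|\le1$, such that
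$$\langle(X\gamma)_-^2\rangle^{1/2}\le2\Delta\sqrt{\alpha_c}.$$

By (5) and a finite net, the lower bound of Lemma 6 is uniform over $r\in[0,1]$. It forces $(\Delta+\|v\|^2)^{1/2}\ge1/5$. Thus $\|\gamma\|\gtrsim1+|\beta_c|\gtrsim\Lambda$.

Since $\psi$ decreases, $p<1$ and $\langle h(u)^2\rangle\lesssim1/\Lambda$, every $a>0$ satisfies
$$
L(\hat\theta+a\gamma)-L(\hat\theta)\le a\langle h(u)(X\gamma)_-\rangle+\tfrac12a^2\langle(X\gamma)_-^2\rangle\lesssim\frac{a\Delta+a^2\Delta^2}\Lambda .
$$
Taking $a=D/\|\gamma\|_A\lesssim D/\Lambda$ gives $\mu(D)\lesssim1/(D_*^2D)+\Delta^2/\Lambda^3$. Use this bound for $D\ge D_*$ and Step 3 for $D<D_*$. The case $D=\infty$ follows by taking a limit. □

## 4. CONVERGENCE OF THE ITERATIVE ESTIMATE

This section converts growth into rates. Let $D_t=\|\hat\theta_t-\hat\theta\|_A$. Let $t_{1/2}(D)$ be the least $t$ such that $D_{t+1}\le D_1/2$ for every initial value with $D_1\le D$.

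The next lemma needs no distributional assumption. The passage from quadratic growth to a linear rate is standard, see, e.g., Necoara et al. (2019).

**Lemma 10.** For any effective data, $\mu(\infty)>0$. The iteration (4) satisfies $D_{t+1}^2\le(1-\mu(D_t))D_t^2$ whenever $D_t>0$, and
$$
\frac1{4\mu(D)}\le t_{1/2}(D)\le\frac3{\mu(D)} .
$$

**Proof.** By (3), $\mu(\infty)\ge\min_{\|\gamma\|_A=1}\langle p(u)(X\gamma)_-^2\rangle$. Effectiveness and compactness make this minimum positive.

Let $g_t$ be the gradient of $L$ at $\hat\theta_t$ for the inner product $(\cdot,\cdot)_A$ of $\|\cdot\|_A$. Then (4) reads $\hat\theta_{t+1}=\hat\theta_t-g_t$. Since $0<p<1$, the function $L$ is convex with a 1-Lipschitz gradient in this norm. Hence (Nesterov, 2004, Theorem 2.1.5)
$$
(g_t,\hat\theta_t-\hat\theta)_A\ge L(\hat\theta_t)-L(\hat\theta)+\tfrac12\|g_t\|_A^2,\qquad L(\hat\theta_{t+1})\le L(\hat\theta_t)-\tfrac12\|g_t\|_A^2 .
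$$

The first inequality gives $D_{t+1}^2\le D_t^2-2[L(\hat\theta_t)-L(\hat\theta)]$. This proves the contraction and, as $\mu\le1$, the upper bound on $t_{1/2}$.

The second gives
$$\|\hat\theta_{t+1}-\hat\theta_1\|_A^2\le t\sum_{j\le t}\|g_j\|_A^2\le2t[L(\hat\theta_1)-L(\hat\theta)].$$
Halving the error requires the left side to be at least $D_1^2/4$. Optimizing over $\hat\theta_1$ gives the lower bound. □

The main result follows.

**Theorem 11.** Under Assumptions 1 and 2, w.h.p. the ML estimate exists, is unique, and the following statements hold simultaneously, with constants depending only on $C$.

(i) For every initial value and every $t\ge1$, $D_{t+1}\le(1-c\,\epsilon(D_t))D_t$. In particular,
$$
\|\hat\theta_t-\hat\theta\|_A\le\Big(1-\frac{c\,\Delta^2}{(1+R)^3}\Big)^{t-1}\|\hat\theta_1-\hat\theta\|_A .
$$

(ii) For $\hat\theta_1=0$,
$$
\|\hat\theta_t-\hat\theta\|_A\lesssim\frac{1+R}{\sqrt\Delta}\Big(1-\frac{c\,\Delta^{3/2}}{(1+R)^3}\Big)^{t-1}.
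$$

(iii) For every $D\in(0,\infty]$, $t_{1/2}(D)\asymp1/\epsilon(D)$. Moreover, the spectral radius $\varrho$ of the Jacobian of (4) at $\hat\theta$ satisfies
$$1-\varrho\asymp\frac{\Delta^{3/2}}{(1+R)^3}.$$

**Proof.** Part (i) and the estimate of $t_{1/2}$ follow from Theorem 9 and Lemma 10.

If $\hat\theta_1=0$, then $D_t\le D_1\lesssim D_*$. Hence $\epsilon(D_t)\gtrsim D_*^{-3}$ for all $t$, which gives (ii).

The Jacobian is $I-A^{-1}X^T\operatorname{diag}(p(u))X$. It is self-adjoint for $(\cdot,\cdot)_A$ and has eigenvalues in $(0,1)$. By Taylor expansion, $1-\varrho=\lim_{D\downarrow0}\mu(D)$. This limit is of order $\epsilon(0)\asymp D_*^{-3}$. □

**Remark 2.** Under exactly the hypotheses of Theorem 6 of Bi and Zhao (2014), Lemma 10 gives a rate independent of the initial value. Theorem 11 identifies its order for Gaussian inputs. Euclidean bounds follow from $\|\theta\|^2\le N\|\theta\|_A^2/\lambda_{\min}(A)$.

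## 5. ILLUSTRATIVE CASES

### 5.1 Dependence on the initial value

Theorem 11(iii) has three regimes.

| Bound $D$ on the initial error | Order of $t_{1/2}(D)$ |
|---|---|
| $D\le\Lambda/\sqrt\Delta$ | $\Lambda^3\Delta^{-3/2}$ |
| $\Lambda/\sqrt\Delta\le D\le\Lambda/\Delta$ | $\Lambda^2D/\Delta$ |
| $D\ge\Lambda/\Delta$ | $\Lambda^3\Delta^{-2}$ |

For $\alpha\le\alpha_c/2$, all three are of order $(1+R)^3$. Near the threshold, the worst distant initial values take longer to halve their error than the zero initial value, by a factor of order at least $\Delta^{-1/2}$.

### 5.2 Zero signal

For $R=0$, the variable $W$ is symmetric, so $\alpha_c=1/2$ and $\Delta\asymp1-2\alpha$. As $\alpha\uparrow1/2$, the norm of the ML estimate grows like $(1-2\alpha)^{-1/2}$. The local halving time grows like $(1-2\alpha)^{-3/2}$, and the global one like $(1-2\alpha)^{-2}$.

### 5.3 Failure of strong concavity

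Let $\alpha_c/(1+\alpha_c)<\alpha<\alpha_c$. Then $n/(N-n+1)$ tends to a limit above $\alpha_c$. By Remark 1, w.h.p. some $\gamma$ makes the first $N-n+1$ entries of $X\gamma$ positive. Along the ray $a\gamma$, $a\to\infty$, the Hessian of $L$ then tends to a matrix of rank at most $n-1$.

So the global condition number is infinite in this range, while Theorem 11 still holds. The theorem therefore cannot be obtained by sharpening a bound on that condition number.

## 6. SUMMARY

For Gaussian inputs, the exponential rate of the EM iteration has been determined up to constants, at every distance from the ML estimate and for every positive ratio $n/N$ below the existence threshold. The number of iterations is cubic in the signal strength. It diverges at the threshold with exponent $3/2$ locally and exponent $2$ globally.

The constants are uniform in $\alpha$ and $R$, but the limit $N\to\infty$ is taken with both fixed. The regime in which $\Delta$ shrinks with $N$ is not covered. Neither are dependent regressors, such as the shifted inputs of a finite impulse response model, for which only Lemma 10 applies.

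## Appendix A. PROOFS OF LEMMAS 6, 7 AND 8

### A.1 Proof of Lemma 6

We use Theorem 3 of Thrampoulidis et al. (2015). Let $v$ and $x$ range over compact sets, let $\xi(v,x)$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. Put
$$
M^{(1)}=\min_v\max_x[x^TG'v+\xi],\qquad M^{(2)}=\min_v\max_x[\|v\|g^Tx+\|x\|g'^Tv+\xi].
$$
Then $\mathbb P(M^{(1)}<a)\le2\mathbb P(M^{(2)}\le a)$ for all $a$. If the sets are convex and $\xi$ is convex-concave, then also $\mathbb P(M^{(1)}>a)\le2\mathbb P(M^{(2)}\ge a)$.

Work in the range of $P$, and approximate the convex function $z\mapsto\langle\Gamma(\omega,z)\rangle$ by an increasing sequence of maxima of finitely many affine functions. The convergence is uniform on compact sets. Each approximant has a conjugate that is continuous on a compact polytope. So the theorem applies with $-\xi$ equal to that conjugate.

On the sphere $\|v\|=r$, the minimum in $M^{(2)}$ is attained at $v=-rg'/\|g'\|$. On the ball it is no larger. Write $-r\|g'\|\|x\|=\min_{\|\eta\|\le r\|g'\|}\eta^Tx$, apply the minimax theorem, and pass to the limit in the approximation. Both claims then reduce to the corresponding tail bounds for
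$$
M_N=\min\{\langle\Gamma(\omega,rPg+\eta)\rangle:\ P\eta=\eta,\ \|\eta\|\le r\|g'\|\}.
$$
The function $\sqrt{M_N}$ is $O(N^{-1/2})$-Lipschitz in $(g,g')$. By Gaussian concentration, it suffices to prove the bounds in probability.

Passing to subsequences, we may assume that almost surely $\|g'\|^2/N\to\alpha$, $\langle(Pg)^2\rangle\to1$, and the empirical law of $(\omega,Pg)$ tends to the law of $(\Omega,Z')$.

For the lower bound, take minimizers $\eta$. The empirical laws of $(\omega,Pg,\eta)$ are tight. Any weak limit $(\Omega,Z',\eta_\infty)$ has $\|\eta_\infty\|_2\le\sqrt\alpha r$. It also has $\mathbb E\eta_\infty\pi(\Omega)=0$, because $\eta_k\pi(\omega_k)$ is uniformly integrable by the Cauchy–Schwarz inequality. Since $\Gamma$ is continuous and nonnegative, $\liminf M_N\ge\mathcal V(r)$.

For the upper bound, approximate a nearly optimal $\eta$ in $L^2$ by a bounded continuous function of $(\Omega,Z')$. Evaluate this function at $(\omega_k,(Pg)_k)$, apply $P$, and shrink the result if necessary to meet the norm constraint. The limiting mean square of these corrections tends to zero with the approximation error. The Lipschitz property and the uniform integrability of $\Gamma(\omega_k,0)$ give $\limsup M_N\le\mathcal V(r)$. □

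### A.2 Proof of Lemma 7

Apply Lemma 6 conditionally on $(b,w)$, with $\pi=0$. By (5), the Lipschitz property and finite nets, its lower bounds are uniform when $\theta=(\beta',v)$ has $(\beta',\|v\|)$ in a fixed compact set.

First take $\Gamma=(\beta'w+z)_-^2$. By (6) and homogeneity, w.h.p.
$$\langle(X\theta)_-^2\rangle\gtrsim\Delta^2\Lambda^{-3}\|\theta\|^2\quad\text{for all }\theta .$$
So the data are effective, and (2) gives (14). Since $L(\hat\theta)\le L(0)\le\psi(-|C|)$, the estimate $\hat\theta$ lies w.h.p. in a ball of fixed radius.

Next take $\Gamma=\psi(b+\beta'w+z)$. Uniformly on that ball, $L(\beta',v)\ge J(\beta',\|v\|)-o_{\mathbb P}(1)$. The upper bound of Lemma 6 gives $L(\hat\theta)\le J(\beta,\rho)+o_{\mathbb P}(1)$. As $J$ is continuous with a unique minimizer, $(\hat\beta,\hat\rho)\to(\beta,\rho)$ and $L(\hat\theta)\to\mathbb E\psi(U)$.

Finally, let $\xi(b,w,u)$ be smooth with compact support. For small $|\delta|$, the function $\psi(u)+\delta\xi(b,w,u)$ is positive and convex in $u$, with a bounded second derivative. So Lemma 6 applies to it, with $u=b+\beta w+z$ and $r=\rho$.

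By (11), every feasible $U'$ at $(\beta,\rho)$ satisfies $\mathbb E\psi(U')\ge\mathbb E\psi(U)+\|U'-U\|_2^2/(2\tau)$. Since $\xi$ is Lipschitz,
$$\mathcal V(\rho)\ge\mathbb E\psi(U)+\delta\,\mathbb E\xi(B,W,U)-O(\delta^2).$$
The point $(\beta,\rho\hat v/\hat\rho)$ is within $o_{\mathbb P}(1)$ of $\hat\theta$. Hence
$$
\delta\langle\xi(b,w,u)\rangle\ge\delta\,\mathbb E\xi(B,W,U)-O(\delta^2)-o_{\mathbb P}(1).
$$
Using both signs of $\delta$ and letting $\delta\to0$ proves weak convergence for $(b,w,u)$. The identity $\hat y=(u-b-\hat\beta w)/\hat\rho$ adds the last coordinate. □

### A.3 Proof of Lemma 8

Fix $(b,w)$ and write $\theta=(\theta_1,v)$. On the open set where $X=[w,G]$ has rank $n$ and $v\ne0$, consider
$$\Xi(G,\theta)=X^Th,\qquad h=h(b+X\theta).$$
Its zero set is the graph of $\hat\theta$ over the event in the lemma. We have $\partial_\theta\Xi=-H$, where $H=X^T\Pi X>0$ and $\Pi=\operatorname{diag}p(b+X\theta)$.

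For fixed $\theta$, use the orthogonal coordinates $y=Gv/\|v\|$ and $\tilde G=GO(v)$. After a rotation of its values, $\Xi=(w^Th,\ y^Th,\ \tilde G^Th)$. Here $h$ depends on $y$ but not on $\tilde G$.

We check that $\partial_G\Xi$ is onto at every zero. It is block triangular, and its $\tilde G$ block is onto because $h\ne0$. The $y$-gradients of the first two components are $-\|v\|\Pi w$ and $h-\|v\|\Pi y$. Suppose their combination with coefficients $a_1,a_2$ vanishes. Its inner product with $x=a_1w+a_2y$, which is orthogonal to $h$, gives $x^T\Pi x=0$. So $x=0$, and $a_1=a_2=0$.

Both partial derivatives of $\Xi$ are thus onto along the zero set. Let $\delta_0(\Xi)$ denote surface measure on the zero set divided by the normal Jacobian. By the coarea formula, it may be integrated in either order. Therefore the law of $(G,\hat\theta)$ on the event considered is
$$
\varphi(G)\,\det H\ \delta_0(\Xi(G,\theta))\,dG\,d\theta,
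$$
where $\varphi$ is the standard Gaussian density.

By the triangular form, $\delta_0(\Xi)\,dG$ is the measure $\delta_0(w^Th,y^Th)\,dy$ times $\|h\|^{-(n-2)}$ times Lebesgue measure on $\{\tilde G:\tilde G^Th=0\}$. Matrices of deficient rank contribute nothing, since $\det H=0$ for them. Hence, given $\mathcal F$, the law of $\hat G$ has a density proportional to $\det H$ with respect to the law of $PG'$.

By the Schur complement formula, $\det H$ is an $\mathcal F$-measurable multiple of $\det(\tilde G^T\Pi_0\tilde G)$, where
$$
\Pi_0=\Pi-\Pi E(E^T\Pi E)^{-1}E^T\Pi\ge0,\qquad E=[w,y].
$$
Put $\tilde G=PG'$, diagonalize $P\Pi_0P$, and apply the Cauchy–Binet formula. The determinant becomes a nonnegative combination of squared determinants of $j\times j$ standard Gaussian matrices, with $j=n-2$.

Each squared determinant is distributed as a product of independent chi-square variables with $1,\dots,j$ degrees of freedom. Its mean is $j!$ and its second moment is $j!(j+2)!/2$. By Minkowski's inequality, the normalized density has $L^2$ norm at most $((j+1)(j+2)/2)^{1/2}\le n$. The Cauchy–Schwarz inequality completes the proof. □
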